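\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tree}{\mathcal{T}}
\newcommand{\stree}{\mathcal{S}}
\newcommand{\ustree}{\stree_{\mathrm{u}}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\expec}{\mathbf{E}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inode}{\hat\delta_{\mathrm{int}}^{m}}
\newcommand{\Kin}{K_{\mathrm{in}}}
\newcommand{\Kout}{K_{\mathrm{out}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp bounds on the variance of internode distance\\
under the multispecies coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several widely used species tree methods start from internode distances,
which average the graph distance between two species over $m$ gene trees.
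Roch showed that, under the multispecies coalescent, their variance can be
at least of order $d/m$, where $d$ is the graph distance in the species
tree. We determine the worst-case variance. Over all species trees with $n$
leaves it is $(\kappa n-\Theta(\sqrt n))/m$, where
$\kappa=32/\zeta^2=2.1795\ldots$ and $\zeta$ is the first positive zero of
the Bessel function $J_1$. This is already achieved by sister species, so no
bound in terms of $d$ and $m$ alone is possible. We also find the worst case,
up to universal constants, for every combination of $n$, $d$ and the shortest
branch length, and we give a two-sided estimate valid for each individual
species tree.
\end{abstract}

\section{Introduction}

Trees inferred from different parts of a genome often disagree. A major cause
is incomplete lineage sorting, for which the standard model is the
multispecies coalescent (MSC)~\cite{Maddison,RannalaYang}. Summary methods
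deal with the disagreement by estimating one tree per gene and then combining
these trees. Two such methods, NJst~\cite{njst} and ASTRID~\cite{astrid},
count the edges separating each pair of species in each gene tree, average the
counts over genes, and pass the resulting \emph{internode distances} to a
distance-based algorithm.

The means of these distances form an additive metric on the species tree,
which makes the methods statistically consistent~\cite{njst,Kreidl,ADR}. Their
fluctuations are less well understood. The closest earlier work is that of
Roch~\cite{Roch}. He constructed a species tree on which, with $m$ genes, two
species at graph distance $d$ have an internode distance of variance
$\Omega(d/m)$. In particular the variance can be $\Omega(n/m)$ when there are
$n$ species. He left open whether other trees produce larger variances, and we
know of no later published improvement or matching upper bound. (Aliatimis et
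al.~\cite{Aliatimis} compute covariances under the MSC for a different class
of distances, based on coalescence times and sequences.)

Here we settle the question. In terms of $n$, the worst case is linear, and we
find the exact leading constant and the order of the next term. In terms of
$d$, the variance can be far larger than $d/m$: it can be of order $n/m$ when
$d=2$. Which behavior occurs depends on the shortest branch length, and we
give matching upper and lower bounds over the whole range of parameters.

Section~\ref{sec:results} contains the model and the statements.
Section~\ref{sec:discussion} compares them with earlier work and describes
their consequences. The proofs are in Section~\ref{sec:proofs}.

\section{Definitions and results}
\label{sec:results}

We work in the setting of~\cite{Roch}, which we recall before stating the
theorems. The letters $c$ and $C$ denote positive universal constants whose
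values may change from line to line. Logarithms are natural.

\paragraph{The multispecies coalescent}
A \emph{species tree} $(\stree,\Gamma)$ is a rooted binary tree $\stree$ with
$n\geq4$ labeled leaves, together with positive branch lengths
$\Gamma=(\Gamma_e)_e$ in coalescent units. An extra branch of infinite length
lies above the root $r$. One lineage starts at each leaf and moves upward.
Within a branch, each pair of lineages merges at rate $1$. At a vertex, the
lineages leaving the two child branches are pooled. Forgetting the lengths in
the resulting genealogy and suppressing its root gives an unrooted binary
\emph{gene tree}. We observe $m$ independent gene trees
$\tree_1,\ldots,\tree_m$, without error. We write $\ustree$ for $\stree$ with
its root suppressed.

\paragraph{Internode distance}
Let $d_{\mathrm g}^{\tree}(x,y)$ be the number of edges between leaves $x$ and
$y$ of a tree $\tree$. The \emph{internode distance} of two distinct species is
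\[
\inode(x,y)=\frac1m\sum_{j=1}^m d_{\mathrm g}^{\tree_j}(x,y).
\]
Put $D=d_{\mathrm g}^{\tree_1}(x,y)$. By independence,
$\var[\inode(x,y)]=\var[D]/m$.

\paragraph{Main results}
Let $\zeta=3.8317\ldots$ be the first positive zero of the Bessel function
$J_1$, and set
\[
\kappa=\frac{32}{\zeta^2}=2.1795\ldots
\]

\begin{thm}[Worst-case variance: the exact constant]\label{thm:constant}
For every species tree with $n\geq4$ leaves, every pair of species $x,y$ and
every $m\geq1$,
\[
\var\left[\inode(x,y)\right]\leq\frac{\kappa n-\frac12\sqrt n}{m}.
\]
Conversely, for every $n\geq4$ there is a caterpillar species tree with $n$
leaves and a pair $x,y$ with $d_{\mathrm g}^{\ustree}(x,y)=2$ such that, for
every $m\geq1$,
\[
\var\left[\inode(x,y)\right]\geq\frac{\kappa n-C\sqrt n}{m}.
\]
\end{thm}

Next we prescribe the graph distance and the shortest branch as well. For
$n\geq4$, $2\leq d\leq n-1$ and $f>0$, let $V(n,d,f)$ be the supremum of
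$m\,\var[\inode(x,y)]$ over all species trees with $n$ leaves and all branch
lengths at least $f$, and over all pairs with
$d_{\mathrm g}^{\ustree}(x,y)=d$. Pendant branch lengths do not affect the
gene trees. The supremum is therefore the same if the shortest branch must
have length exactly $f$, or if the tree must be ultrametric.

\begin{thm}[Worst-case variance: all regimes]\label{thm:regimes}
For all $n\geq4$, $2\leq d\leq n-1$ and $f>0$, we have
$c\,\Psi\leq V(n,d,f)\leq C\,\Psi$, where
\[
\Psi=
\begin{cases}
\min\left\{n,\dfrac1{f^2}\right\}
+d\log\left(2+\min\left\{\dfrac1f,\dfrac nd\right\}\right)
&\text{if } f\leq1,\\[3mm]
d\,e^{-f}&\text{if } f>1.
\end{cases}
\]
\end{thm}

The last result identifies the sources of variance in an arbitrary species
tree. Let $\tau$ be the height at which the lineages of $x$ and $y$ merge,
measured from the most recent common ancestor of $x$ and $y$ in $\stree$.
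Consider the coalescences that involve one of these two lineages and precede
their merger. Call such a coalescence \emph{contested} if, just before it, its
branch holds at least two lineages ancestral to neither $x$ nor $y$. Let $A$
be the expected number of contested coalescences.

\begin{thm}[Variance on a given species tree]\label{thm:instance}
For every species tree and every pair of species,
\[
\frac A5\;\leq\;
m\,\var\left[\inode(x,y)\right]-\var\big[\expec[D\,|\,\tau]\big]
\;\leq\;C(A+1).
\]
\end{thm}

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with the linear lower bound}
For small $f$, the argument of~\cite{Roch} gives a variance of at least about
$n/(9m)$ between the two ends of a caterpillar. By
Theorem~\ref{thm:constant}, the true maximum is larger by a factor of about
$19.6$, and it is approached by the closest possible pair. By
Theorem~\ref{thm:regimes}, the order $d/m$ is correct for each fixed $f$, but
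it misses two effects when $f$ is small. First, subtrees hanging off the path
from $x$ to $y$ can each deliver many lineages, which produces the logarithmic
factor. Second, subtrees attached \emph{above} the common ancestor keep adding
vertices to the gene tree path until the random time $\tau$, which produces
the term $\min\{n,f^{-2}\}$.

The bound in~\cite{Roch} is stated for every $f>0$, but its proof yields a
constant of order $e^{-f}$. Theorem~\ref{thm:regimes} shows that this factor
cannot be removed. Note also that~\cite{Roch} uses one tree for all pairs,
whereas our extremal trees depend on $d$.

\paragraph{Consequences for distance methods}
On every species tree, $m\geq\kappa n/\varepsilon^2$ genes bring all standard
deviations below $\varepsilon$, and no smaller constant than $\kappa$ has this
property. Roch proposed avoiding the linear growth in $n$ by using
fast-converging methods~\cite{ESSW}, which rely on pairs at graph distance
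$O(\log n)$. That proposal needs an upper bound on the variance, and
Theorem~\ref{thm:regimes} supplies one. For $f\leq1$, such pairs have variance
\[
O\left(\frac{f^{-2}+\log n\,\log(2+1/f)}{m}\right).
\]
When $n\geq f^{-2}$, the term $f^{-2}$ is present in the worst case even for
sister species.

\paragraph{Scope}
Our results concern individual entries of the distance matrix. The entries are
correlated, and a reconstruction algorithm may benefit from cancellations
between them. We therefore do not claim a lower bound on the number of genes
needed to recover the topology. Gene tree estimation error is not considered.

\paragraph{Tools from earlier work}
The one substantial outside input is a theorem of Liggett and
Vandenberg-Rodes~\cite{LVR} on death chains with quadratic rates, stated in
Lemma~\ref{lem:counts}. The chains we meet are the classical line-of-descent
processes~\cite{Tavare}. For a different problem on the MSC,
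McNulty~\cite{McNulty} uses the related property of ultra log-concavity and
shows that balanced trees maximize the number of surviving lineages. Balanced
subtrees play that role in our lower bounds too. The alternation of short and
long branches in the first of our three constructions for
Theorem~\ref{thm:regimes} is Roch's. Lemma~\ref{lem:bessel} is the classical
Poincar\'e inequality for radial functions on a disc, with radius $e^{-t/2}$,
and Lemma~\ref{lem:few} is the standard estimate for coming down from
infinity. We include their short proofs.

\section{Bounds on the variance}
\label{sec:proofs}

It suffices to study $\var[D]$. The plan is as follows.
\begin{itemize}
\item Up to a bounded correction, $D$ counts the lineages absorbed by those of
$x$ and $y$ before the exponential time $\tau$.
\item Given $\tau$, absorptions are negatively correlated. Hence the variance
can substantially exceed the mean only through the dependence of the
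conditional mean on $\tau$.
\item Keeping $k$ lineages alongside those of $x$ and $y$ yields absorptions
at rate $2k$, and uses up species at rate about $k^2/2$. The best use of $n$
species solves an eigenvalue problem, which gives $\kappa$.
\item If all branches have length at least $f$, with $f\leq1$, then $k$ is at
most of order $1/f$. This leads to Theorem~\ref{thm:regimes}.
\end{itemize}

\paragraph{Setting for the proofs}
Fix $x,y$ and let $o$ be their most recent common ancestor in $\stree$. The
paths from $x$ and $y$ to $o$ are the \emph{arms}. The path going up from $o$,
including the infinite branch, is the \emph{trunk}. We parametrize the trunk
by the height $t\geq0$ above $o$, and we let $h$ be the height of $r$. Put
$s=1$ on the arms, $s=2$ on the trunk and $s=0$ elsewhere. Branches with
$s\geq1$ are \emph{marked}, and a \emph{segment} is a bounded interval of a
marked branch.

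The vertices of the arms and trunk other than $x,y,o$ are \emph{side
vertices}. At a side vertex $v$, a random number $I_v\geq1$ of lineages
arrives from an unmarked branch. If $d=d_{\mathrm g}^{\ustree}(x,y)$, the arms
contain $d-1$ side vertices when $o=r$, and $d-2$ otherwise.

We use a \emph{modified process}, in which the lineages of $x$ and $y$ may not
merge with each other and all other rates are unchanged. The other lineages
are called \emph{free}. An \emph{absorption} is a merger of a free lineage
with the lineage of $x$ or $y$. Let $K_u$ be the number of free lineages at a
point $u$ of a branch. At a vertex, two independent counts are added. Along a
branch, $K$ is a death chain that jumps from $k$ to $k-1$ at rate
\[
\lambda_k=\binom k2+sk,
\]
and absorptions occur at rate $sk$. Given the trajectory of $K$ on all
branches, the jumps on marked branches are absorptions independently of one
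another, a jump from $k$ being one with probability
\begin{equation}\label{eq:q}
q=\frac{sk}{\lambda_k}=\frac{2s}{k-1+2s}.
\end{equation}

For a segment $J$, let $N_J$ be the number of absorptions in $J$, and let
$\Kin$ and $\Kout$ be the counts at its lower and upper ends. Let $K(t)$ be
the right-continuous count at height $t$ of the trunk. Let $N(t)$ be the
number of absorptions on the arms and on the trunk up to height $t$. Define
\[
\bar K(t)=\expec[K(t)],\qquad F(t)=\expec[N(t)],\qquad
R(t)=\ind\{t\geq h,\ K(t)=0\}.
\]
The function $F$ is nondecreasing, Lipschitz and at most $n-2$, and
$F'=2\bar K$ almost everywhere. The indicator $R(t)$ says that no free lineage
is left, so it is nondecreasing in $t$.

In the MSC, the lineages of $x$ and $y$ merge at rate $1$ on the trunk,
whatever the state of the other lineages. Up to this merger, the MSC is thus
the modified process stopped at an \emph{independent} height $\tau$ that is
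exponential with rate $1$. The interior vertices of the path from $x$ to $y$
in the rooted genealogy are the $N(\tau)$ absorptions and the merger itself.
The merger is the root of the genealogy, and is suppressed, exactly when
$R(\tau)=1$. Hence
\begin{equation}\label{eq:D}
D=N(\tau)+2-R(\tau).
\end{equation}

\paragraph{Negative correlation}
We begin with the law of the count at a single point.

\begin{lemma}[Lineage counts]\label{lem:counts}
Each $K_u$ is distributed as a finite sum of independent Bernoulli variables.
For every nondecreasing function $\varphi$,
\begin{equation}\label{eq:sizebias}
\expec[K_u\,\varphi(K_u-1)]\leq\expec[K_u]\,\expec[\varphi(K_u)].
\end{equation}
In particular,
\begin{equation}\label{eq:rate}
\expec[\lambda_{K_u}]\leq\tfrac12\expec[K_u]^2+s\,\expec[K_u].
\end{equation}
\end{lemma}

\begin{proof}
We use the following result~\cite[Theorem~1.1 and Proposition~3.7]{LVR}.
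Suppose a pure death chain has rates $b_1k+b_2k(k-1)$ with $b_1,b_2\geq0$, and
its initial law is that of a finite sum of independent Bernoulli variables
(the parameters $0$ and $1$ being allowed). Then its law at every later time
is of the same form. Our rates have $b_1=s$ and $b_2=1/2$. The counts at the
leaves are $0$ or $1$, and this class of laws is closed under independent
sums. The first claim follows by induction up the tree.

Now write $K_u=\sum_iB_i$ with independent Bernoulli $B_i$. Then
\[
\expec[K_u\varphi(K_u-1)]=\sum_i\expec[B_i]\,\expec[\varphi(K_u-B_i)]
\leq\expec[K_u]\,\expec[\varphi(K_u)].
\]
Taking $\varphi(k)=k$ gives~\eqref{eq:rate}.
\end{proof}

Inequality~\eqref{eq:sizebias} says that the count just after an absorption at
$u$ is stochastically smaller than the unconditioned count. An absorption
therefore makes later ones less likely.

\begin{lemma}[Absorptions are negatively correlated]\label{lem:negative}
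The following hold.
\begin{enumerate}
\item[(a)] $\var[N_J]\leq\expec[N_J]$ for every segment $J$.
\item[(b)] $\cov[N_J,N_{J'}]\leq0$ for non-overlapping segments $J,J'$.
\item[(c)] $\cov[N(t),R(t)]\geq0$ for every $t\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be a point at or above the upper end of $J$, and let $\varphi$ be
nondecreasing. For $u\in J$, let $\varphi_u(k)$ be the expectation of
$\varphi(K_w)$ when the count at $u$ is set to $k$. This is well defined
because the counts added between $u$ and $w$ are independent of the history
below $u$. The function $\varphi_u$ is nondecreasing. Indeed, two copies of
the chain stay ordered if they receive the same added counts, move
independently until they meet, and move together afterwards.

Absorptions at $u$ occur at rate $sK_u$ and leave $K_u-1$ free lineages. By
the Markov property and~\eqref{eq:sizebias},
\begin{align}
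\expec[N_J\,\varphi(K_w)]
&=\int_J s\,\expec[K_u\,\varphi_u(K_u-1)]\dd u\notag\\
&\leq\int_J s\,\expec[K_u]\,\expec[\varphi_u(K_u)]\dd u
=\expec[N_J]\,\expec[\varphi(K_w)].\label{eq:key}
\end{align}

For (a), let $J_w$ be the part of $J$ below $w$. Counting pairs of absorptions
according to the later one, and using~\eqref{eq:key} with $\varphi(k)=k$,
\[
\expec[N_J(N_J-1)]=2\int_J s\,\expec[N_{J_w}K_w]\dd w
\leq2\int_J s\,\expec[N_{J_w}]\,\expec[K_w]\dd w=\expec[N_J]^2.
\]
For (b), segments on different arms are independent. Otherwise we may assume
that $J'$ is above $J$, and then
$\expec[N_JN_{J'}]=\int_{J'}s\,\expec[N_JK_w]\dd w
\leq\expec[N_J]\,\expec[N_{J'}]$.
For (c), we have $R(t)=0$ if $t<h$. If $t\geq h$, then
$R(t)=1-\ind\{K(t)\geq1\}$. Apply~\eqref{eq:key} with
$\varphi(k)=\ind\{k\geq1\}$ and sum over the segments counted by $N(t)$.
\end{proof}

We can now separate the randomness of $\tau$ from the rest. Set
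\[
W=F(\tau)-F(0).
\]

\begin{lemma}[Splitting the variance]\label{lem:split}
We have
\begin{align}
\var[D]&\leq\var[W]+\expec[W]+\sum_{e\text{ on an arm}}\var[N_e]
+\var[R(\tau)],\label{eq:upper}\\
\sqrt{\var[D]}&\geq\sqrt{\var[W]}-\tfrac12,\label{eq:lowerW}\\
\var[D]-\var\big[\expec[D\,|\,\tau]\big]
&\geq\expec\Big[\sum q(1-q)\Big].\label{eq:lowerq}
\end{align}
The last sum runs over the jumps of $K$ on the arms and on the trunk below
$\tau$, with $q$ as in~\eqref{eq:q}.
\end{lemma}

\begin{proof}
Let $\bar R(t)=\expec[R(t)]$. By~\eqref{eq:D},
\[
\var[D]=\var[F(\tau)-\bar R(\tau)]
+\expec\big[\var[N(\tau)-R(\tau)\,|\,\tau]\big].
\]
Since $F$ and $\bar R$ are nondecreasing,
$\cov[F(\tau),\bar R(\tau)]\geq0$. Together with
Lemma~\ref{lem:negative}(c), this gives
\[
\var[D]\leq\var[W]+\expec\big[\var[N(\tau)\,|\,\tau]\big]+\var[R(\tau)].
\]
By parts (a) and (b) of that lemma,
$\var[N(t)]\leq\sum_{e\text{ on an arm}}\var[N_e]+F(t)-F(0)$. This
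proves~\eqref{eq:upper}. Next, $\var[D]\geq\var[W-\bar R(\tau)]$, and
$\bar R(\tau)\in[0,1]$ has standard deviation at most $1/2$. This
proves~\eqref{eq:lowerW}. Finally, given $\tau$ and the trajectory of $K$, the
variable $R(\tau)$ is fixed and $N(\tau)$ has variance $\sum q(1-q)$. This
proves~\eqref{eq:lowerq}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:constant}}
We first solve the extremal problem for $\var[W]$. For $t\geq0$, put
$z=\zeta e^{-t/2}$ and define
\[
\Phi(t)=2J_0(z),\qquad\psi(t)=zJ_1(z),\qquad\mu=\zeta^2/4=8/\kappa.
\]
The identities $J_0'=-J_1$ and $(zJ_1(z))'=zJ_0(z)$ give
\[
\Phi'=\psi,\qquad\psi'(t)=-\mu e^{-t}\Phi(t).
\]
Moreover $\psi(0)=0$, $\psi>0$ on $(0,\infty)$, and $\psi(t)=O(e^{-t})$.
Integrating the second equation,
\begin{equation}\label{eq:psi}
\psi(t)=\mu\int_t^\infty e^{-t'}\Phi(t')\dd t'.
\end{equation}
At $t=0$ this gives $\expec[\Phi(\tau)]=0$. Since $\Phi$ is increasing, it
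also gives
\begin{equation}\label{eq:psiprime}
\psi(t)\geq\mu e^{-t}\Phi(t)=-\psi'(t).
\end{equation}

\begin{lemma}[The extremal profile]\label{lem:bessel}
Let $G$ be a Lipschitz function on $[0,\infty)$. Then
$\var[G(\tau)]\leq\mu^{-1}\int_0^\infty G'(t)^2\dd t$. If $G'\geq b\psi$
almost everywhere for some $b\geq0$, then
$\var[G(\tau)]\geq\mu^{-1}b^2\int_0^\infty\psi(t)^2\dd t$.
\end{lemma}

\begin{proof}
Since $G(\tau)=G(0)+\int_0^\infty G'(t)\ind\{\tau>t\}\dd t$, we have
\[
\var[G(\tau)]=\iint Q(t,t')\,G'(t)G'(t')\dd t\dd t',
\]
where
$Q(t,t')=\cov[\ind\{\tau>t\},\ind\{\tau>t'\}]
=e^{-\max\{t,t'\}}-e^{-t-t'}\geq0$. By~\eqref{eq:psi},
\[
\int_0^\infty Q(t,t')\psi(t')\dd t'=\cov[\ind\{\tau>t\},\Phi(\tau)]
=\psi(t)/\mu.
\]
The second claim follows at once. For the first, integrate the inequality
\[
2G'(t)G'(t')\leq G'(t)^2\frac{\psi(t')}{\psi(t)}
+G'(t')^2\frac{\psi(t)}{\psi(t')}
\]
against $Q$.
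\end{proof}

The number of species limits the size of $F'$. Let
$F_\infty=\lim_{t\to\infty}F(t)$.

\begin{lemma}[Cost in species]\label{lem:budget}
We have $\frac18\int_0^\infty F'(t)^2\dd t+\frac34F_\infty\leq n-2$.
\end{lemma}

\begin{proof}
There are $n-2$ free lineages at the leaves and each jump removes one. The
expected number of jumps on the arms is at least $F(0)$. On the trunk,
$\lambda_k=k^2/2+3k/2$. By Jensen's inequality the expected jump rate there is
at least $\bar K^2/2+3\bar K/2=F'^2/8+3F'/4$. Integrate over the trunk and add
the two contributions.
\end{proof}

By~\eqref{eq:upper} and Lemma~\ref{lem:negative}(a),
$\var[D]\leq\var[W]+F_\infty+\frac14$. Lemmas~\ref{lem:bessel}
and~\ref{lem:budget} then give
\[
\var[D]\leq\kappa(n-2)+\tfrac14-\left(\tfrac34\kappa-1\right)F_\infty.
\]
Since $\frac34\kappa-1>\frac12$, this is at most $\kappa n-\frac12\sqrt n$
when $F_\infty\geq\sqrt n$. When $F_\infty<\sqrt n$, we have
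$0\leq W\leq\sqrt n$, so
$\var[D]\leq\frac n4+\sqrt n+\frac14\leq\kappa n-\frac12\sqrt n$. This proves
the upper bound.

For the lower bound we make $\bar K$ follow a multiple of $\psi$. Let
$\alpha=\int_0^\infty\psi^2$ and $\beta=\int_0^\infty\psi$, and define $a>0$
by
\begin{equation}\label{eq:a}
\tfrac12\alpha a^2+2\beta a=n-1.
\end{equation}

\begin{lemma}[A caterpillar realizing the profile]\label{lem:caterpillar}
There is a caterpillar with $n$ leaves, in which $x$ and $y$ are sisters, such
that $\bar K(t)\geq a\psi(t)-1$ for all $t\geq0$.
\end{lemma}

\begin{proof}
Let $g=a\psi$ and $L(k)=k^2/2+2k$, and put
\[
\Lambda(t)=g(t)+\int_0^tL(g(t'))\dd t'.
\]
By~\eqref{eq:psiprime}, $\Lambda'\geq g^2/2+g>0$ on $(0,\infty)$. Also
$\Lambda(0)=0$, and $\Lambda(t)\to n-1$ as $t\to\infty$ by~\eqref{eq:a}. Let
$x,y$ be the children of $o$, and attach one leaf to the trunk at each of the
heights $\Lambda^{-1}(1),\ldots,\Lambda^{-1}(n-2)$. Exactly
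$\lfloor\Lambda(t)\rfloor$ free lineages have entered the trunk by height $t$.
Hence
$\bar K(t)=\lfloor\Lambda(t)\rfloor-\int_0^t\expec[\lambda_{K(t')}]\dd t'$,
and so
\[
g(t)-\bar K(t)=\Lambda(t)-\lfloor\Lambda(t)\rfloor+\Delta(t),
\qquad
\Delta(t)=\int_0^t\big(\expec[\lambda_{K(t')}]-L(g(t'))\big)\dd t'.
\]
Wherever $\Delta>0$ we have $\bar K<g$. At almost every such point,
\eqref{eq:rate} gives $\Delta'\leq L(\bar K)-L(g)\leq0$. Since $\Delta$ is
absolutely continuous and $\Delta(0)=0$, it follows that $\Delta\leq0$
everywhere. Thus $g-\bar K\leq1$.
\end{proof}

On this tree, $G(t)=F(t)+2t$ satisfies $G'\geq2a\psi$. By
Lemma~\ref{lem:bessel}, \eqref{eq:a} and the bound $a\leq\sqrt{2n/\alpha}$,
\[
\var[W+2\tau]\geq X:=\frac{4a^2\alpha}{\mu}=\kappa(n-1-2\beta a)
\geq\kappa n-C\sqrt n.
\]
The variable $2\tau$ has standard deviation $2$, so~\eqref{eq:lowerW} gives
$\sqrt{\var[D]}\geq\sqrt X-5/2$. As $X\leq\kappa n$, we conclude that
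$\var[D]\geq X-5\sqrt X\geq\kappa n-C\sqrt n$. This completes the proof of
Theorem~\ref{thm:constant}.

\paragraph{Proof of Theorem~\ref{thm:regimes}: upper bound}
We need two estimates for a single branch. Define the decreasing function
$\eta$ by $\eta(\ell)=2/\ell$ for $\ell\leq1$ and $\eta(\ell)=2e^{1-\ell}$ for
$\ell>1$.

\begin{lemma}[Few lineages survive a branch]\label{lem:few}
Let $Y=K$ on a marked branch and $Y=K-1$ on an unmarked one. Whatever the
count entering the branch, the mean of $Y$ at distance $\ell$ from its lower
end is at most $\eta(\ell)$.
\end{lemma}

\begin{proof}
The nonnegative integer $Y$ drops by one at rate at least
$Y(Y+1)/2\geq\max\{Y^2/2,Y\}$. Its mean $\bar Y$ therefore satisfies
$\bar Y'\leq-\bar Y^2/2$ and $\bar Y'\leq-\bar Y$. The first inequality gives
$\bar Y(\ell)\leq2/\ell$. The second gives
$\bar Y(\ell)\leq\bar Y(1)e^{1-\ell}$ for $\ell>1$.
\end{proof}

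On a long branch the bound $\var[N_J]\leq\expec[N_J]$ is wasteful, because the
last free lineage is almost certain to be absorbed. The next lemma removes
this loss. In keeping with Section~\ref{sec:results}, an absorption is
\emph{contested} if it occurs from a state $k\geq2$. Let $A_J$ be the expected
number of contested absorptions in $J$.

\begin{lemma}[Contribution of one branch]\label{lem:branch}
If the lower end of a segment $J$ is a side vertex, then
\[
\var[N_J]\leq C\big(A_J+\prob[\Kout=1]\big).
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the length of $J$, and put $\theta=\min\{\ell,1\}$ and
$p=\prob[\Kin=1]$. Let $Z$ be the number of contested absorptions in $J$.
Since $\Kin\geq1$ and a jump from $1$ is always an absorption,
\[
N_J=Z+\ind\{\Kout=0\}.
\]
Contested absorptions occur at rate at least $2$ while $K\geq2$. From any
state $k\geq2$, the time needed to reach $1$ is at least the holding time in
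state $2$, which is exponential with rate $\lambda_2\leq5$. Also, a jump from
$2$ is an absorption with probability at least $2/3$. These facts give
\begin{equation}\label{eq:three}
\begin{gathered}
A_J\geq(1-p)\,\tfrac25(1-e^{-5\ell})\geq\tfrac13(1-p)\theta,\\
A_J\geq2\ell\,\prob[\Kout\geq2],\qquad
A_J\geq\tfrac23\,\prob[\Kin\geq2,\ \Kout=0].
\end{gathered}
\end{equation}

Suppose that $p\leq1/2$. Then
$\prob[\Kin=1,\Kout=0]=p(1-e^{-s\ell})\leq2\theta(1-p)\leq6A_J$. By
Lemma~\ref{lem:negative}(a) and~\eqref{eq:three},
$\var[N_J]\leq\expec[N_J]\leq9A_J$.

Suppose instead that $p>1/2$. Since $N_J-1=Z-\ind\{\Kout\geq1\}$,
\[
\var[N_J]\leq\expec[Z^2]+\prob[\Kout=1]+\prob[\Kout\geq2].
\]
By Lemma~\ref{lem:counts}, $\Kin$ is a sum of independent Bernoulli variables,
and one of them has parameter $1$ because $\Kin\geq1$. So $S=\Kin-1$ is also
such a sum. Its mean $\sigma$ satisfies $1/2<p\leq e^{-\sigma}$, whence
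$\sigma<1$ and $1-p\geq\sigma/2$. Therefore
\[
\expec[\Kin^2\,\ind\{\Kin\geq2\}]\leq4\expec[S^2]\leq4(\sigma+\sigma^2)
\leq16(1-p).
\]
Given $\Kin=k$, we have $Z\leq k$, and the mean of $Z$ is at most
$\min\{k,2k\ell\}\leq2\theta k$. Also $Z=0$ if $k=1$. It follows that
$\expec[Z^2]\leq32\,\theta(1-p)\leq96A_J$.

It remains to bound $\prob[\Kout\geq2]$. If $\ell\geq1$, it is at most $A_J/2$
by~\eqref{eq:three}. If $\ell<1$, then
$\prob[\Kout=1]\geq pe^{-2}\geq e^{-2}/2$, so it is at most
$2e^2\,\prob[\Kout=1]$.
\end{proof}

Assume now that all branches have length at least $f$, and write
$\eta=\eta(f)$. By Lemma~\ref{lem:few}, $\expec[\Kout]\leq\eta$ on every
finite marked branch, and $\expec[I_v]\leq1+\eta$ at every side vertex. So
$\bar K(t)\leq2\eta$ for $t<f$, and $\bar K(t)\leq1+2\eta$ for all $t$. Hence
$0\leq W\leq4\eta\tau+2(\tau-f)_+$, and
\begin{equation}\label{eq:trunk}
\var[W]+\expec[W]\leq C(\eta^2+\eta+e^{-f})\leq
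\begin{cases}Cf^{-2}&\text{if }f\leq1,\\ Ce^{-f}&\text{if }f>1.\end{cases}
\end{equation}

\emph{The case $f\leq1$.} Let $H(k)=\sum_{i=1}^k2/(i+1)$. This function is
subadditive and at most $2\log(1+k)$. By~\eqref{eq:q}, each arm branch $e$
satisfies $\expec[N_e]=\expec[H(\Kin)-H(\Kout)]$. Each arm starts with $K=0$,
and passing a side vertex $v$ increases $H(K)$ by at most $H(I_v)$. Summing
along the arms and applying Jensen's inequality,
\[
F(0)\leq\sum_{v}\expec[H(I_v)]\leq2\sum_v\log(1+\expec[I_v]),
\]
where $v$ ranges over the side vertices of the arms. There are at most $d$ of
these, each has $\expec[I_v]\leq3/f$, and $\sum_v I_v\leq n$. By concavity,
\[
F(0)\leq2d\log\big(1+\min\{3/f,\,n/d\}\big).
\]
Now~\eqref{eq:upper}, \eqref{eq:trunk} and Lemma~\ref{lem:negative}(a) give
$\var[D]\leq Cf^{-2}+F(0)$. Theorem~\ref{thm:constant} gives
$\var[D]\leq\kappa n$. The smaller of the two bounds is at most $C\Psi$.

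\emph{The case $f>1$.} No absorption occurs on the two pendant arm branches.
Each of the at most $d$ other arm branches has
$A_e\leq\expec[\Kin-1]\leq2\eta$ and $\prob[\Kout=1]\leq\eta$. By
Lemma~\ref{lem:branch}, it satisfies $\var[N_e]\leq Ce^{-f}$. If $o\neq r$,
then $\prob[R(\tau)=1]\leq\prob[\tau\geq f]=e^{-f}$. If $o=r$, then
$\prob[R(\tau)=0]\leq\bar K(0)\leq2\eta$. In both cases
$\var[R(\tau)]\leq Ce^{-f}$. Substituting these bounds and~\eqref{eq:trunk}
into~\eqref{eq:upper} gives $\var[D]\leq Cde^{-f}$.

\paragraph{Proof of Theorem~\ref{thm:regimes}: lower bound}
First, $V(n,d,f)$ is nondecreasing in $n$. To see this, replace a leaf other
than $x,y$ by two sister leaves below a branch whose length tends to infinity.
Their lineages merge in that branch with probability tending to $1$, so the
law of the bounded variable $D$ converges to the original one. Our
constructions may therefore use fewer than $n$ leaves.

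For $k$ a power of two, let $\mathcal B_k$ be the complete binary tree with
$k$ leaves and a stem above its root, with every branch of length $f$.

\begin{lemma}[Balanced subtrees deliver many lineages]\label{lem:balanced}
If $4\leq k\leq1/f$, the number $I$ of lineages leaving the stem of an
unmarked copy of $\mathcal B_k$ satisfies $\expec[I]\geq k/2$ and
$\expec[\log I]\geq\frac13\log k$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rate} with $s=0$, the quantity $1/\expec[K]$ grows by at most
$f/2$ along each branch. It equals $1$ at the leaves and is halved at each
vertex. By induction, $1/\expec[I]\leq1/k+f\leq2/k$. Since $1\leq I\leq k$,
concavity gives $\log I\geq\frac{I-1}{k-1}\log k$. Finally,
$\frac{k/2-1}{k-1}\geq\frac13$ for $k\geq4$.
\end{proof}

In the first two constructions, $y$ is a child of the root, and the arm of $x$
has side vertices $v_1,\ldots,v_{d-1}$ from bottom to top. Thus
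$d_{\mathrm g}^{\ustree}(x,y)=d$. Let $e_i$ be the branch just above $v_i$,
and call it \emph{long} if its length is $\max\{f,4\}$. On a long branch,
Lemma~\ref{lem:few} gives $\prob[\Kout=0\,|\,\Kin]\geq1/2$. When $\Kout=0$,
the jumps on that branch satisfy
\[
\sum q(1-q)=\sum_{k=2}^{\Kin}\frac{2(k-1)}{(k+1)^2}
\geq\frac49\sum_{k=2}^{\Kin}\frac1k\geq\frac29\log\Kin.
\]
So~\eqref{eq:lowerq} yields
\begin{equation}\label{eq:long}
\var[D]\geq\frac19\sum_{i\,:\,e_i\text{ long}}\expec[\log\Kin(e_i)].
\end{equation}

\emph{Construction 1: alternating branches.} For $d\geq3$, attach one leaf at
each $v_i$. Give $e_i$ length $f$ for odd $i$, and make it long for even $i$.
On an arm, the holding time in state $1$ is exponential with rate $1$. So a
free lineage survives each odd branch with probability at least $e^{-f}$, in
which case $\Kin\geq2$ on the next branch. There are $\lfloor(d-1)/2\rfloor$
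even branches. For $d=2$, attach $\mathcal B_2$ at $v_1$ and make $e_1$ long,
so that $\Kin(e_1)=2$ with probability $e^{-f}$. In both
cases~\eqref{eq:long} gives
\begin{equation}\label{eq:c1}
V(n,d,f)\geq c\,d\,e^{-f}\qquad\text{for all }f>0.
\end{equation}
This settles the case $f>1$. From now on $f\leq1$, and it suffices to bound
$V$ below by a constant multiple of each of the two terms of $\Psi$.

\emph{Construction 2: balanced subtrees on an arm.} Let $M=\min\{1/f,n/d\}$.
We claim that $V\geq cd\log(2+M)$. By~\eqref{eq:c1} we may assume $M\geq16$.
Let $k$ be the power of two in $(M/4,M/2]$, so that $k\geq\sqrt M\geq4$.
Attach a copy of $\mathcal B_k$ at each $v_i$, and make every $e_i$ long. This
uses $2+(d-1)k\leq2+n/2\leq n$ leaves. Since $\Kin(e_i)\geq I_{v_i}$,
Lemma~\ref{lem:balanced} and~\eqref{eq:long} give
$\var[D]\geq\frac{d-1}{54}\log M$. The claim follows.

\emph{Construction 3: balanced subtrees on the trunk.} Let
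$M'=\min\{n,f^{-2}\}$. We claim that $V\geq cM'$. By~\eqref{eq:c1} we may
assume $d\leq n/2$ and $M'\geq1024$. Let $k$ be the power of two in
$(\sqrt{M'}/4,\sqrt{M'}/2]$, so that $8\leq k\leq1/f$. Make $y$ a child of
$o$, and attach $d-2$ single leaves to the arm of $x$, with all branches below
$o$ of length $f$. Attach a copy of $\mathcal B_k$ to the trunk at each of the
heights $1/k,2/k,\ldots,1$. This tree has $d+k^2\leq n$ leaves, its branches
have length at least $f$, and $d_{\mathrm g}^{\ustree}(x,y)=d$.

By Lemma~\ref{lem:balanced}, $\bar K\geq k/2$ at each of these heights.
By~\eqref{eq:rate}, while $\bar K\leq k/2$ it decreases at speed at most
$k^2/8+k\leq k^2/4$. Hence $\bar K\geq k/4$ on $[1/k,1]$, and
$F(1)-F(1/2)\geq k/4$. Comparing $W$ with an independent copy,
\[
\var[W]\geq\prob[\tau\leq1/2]\,\prob[\tau\geq1]\,(k/4)^2\geq(0.09\,k)^2.
\]
By~\eqref{eq:lowerW}, $\sqrt{\var[D]}\geq0.09\,k-1/2\geq k/40$. This proves
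the claim and completes the proof of Theorem~\ref{thm:regimes}.

\paragraph{Proof of Theorem~\ref{thm:instance}}
Let $A(t)$ be the expected number of contested absorptions counted by $N(t)$,
so that $A=\expec[A(\tau)]$. A jump from $k\geq2$ has $1-q\geq1/5$. Among the
jumps in~\eqref{eq:lowerq}, the sum of $q$ over those from states $k\geq2$ has
mean $A$. The lower bound follows.

For the upper bound, fix $t$. Cut the arms, and the trunk below height $t$,
into segments at the vertices. By~\eqref{eq:D} and
Lemma~\ref{lem:negative}(b),(c),
\[
\var[D\,|\,\tau=t]\leq\tfrac14+\sum_J\var[N_J].
\]
The two pendant segments contribute nothing. The segment starting at $o$
contains at most one uncontested absorption, so it contributes at most
$\expec[N_J]\leq A_J+1$. Lemma~\ref{lem:branch} applies to all the others.
Therefore
\[
\var[D\,|\,\tau=t]\leq C\Big(1+A(t)+\sum_J\prob[\Kout(J)=1]\Big).
\]
Consider one arm, or the trunk. If two of its segments end with $K=1$, then
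the side vertex at the top of the lower one raises $K$ to at least $2$. So a
jump from $2$ to $1$ occurs between their upper ends. The total number of
segments with $\Kout=1$ is thus at most $3$ plus the number of jumps from $2$
to $1$ in the segments. Each such jump is a contested absorption with
probability at least $2/3$. Hence
$\sum_J\prob[\Kout(J)=1]\leq3+\frac32A(t)$. Averaging over $\tau$ gives
$\expec[\var[D\,|\,\tau]]\leq C(A+1)$, and the law of total variance finishes
the proof.

\section{Conclusion}

We have determined the worst-case variance of internode distance under the
MSC. As a function of the number of species it is $(\kappa+o(1))n/m$, and its
joint dependence on $n$, $d$ and $f$ is given up to universal constants by
Theorem~\ref{thm:regimes}. When branches are short, closeness in the species
tree does not guarantee a small variance, since lineages joining above the
common ancestor can dominate. Natural next steps are to find the coefficient
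of the $\sqrt n$ term in Theorem~\ref{thm:constant}, and to extend the bounds
to gene trees that are estimated with error or have missing species.

\end{document}
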